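# The Price of the Greatest Fixpoint: Bounds Propagation with Few Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaotic iteration computes the greatest locally consistent reduction of a constraint satisfaction problem. We determine what it costs to insist on the greatest one, for linear constraints over integer intervals with numbers written in binary. For one equality the limit of bounds propagation can be computed in polynomial time. For two inequalities this is NP-hard, even if one of them has unit coefficients and the set of solutions is known in advance. Nevertheless, for $m$ inequalities of total length $L$, *some* equivalent bounds consistent problem can be found in time $m^{O(m)}L^{O(1)}$. Under the Exponential Time Hypothesis the factor $m^{O(m)}$ cannot be lowered to $2^{o(m)}$.

*Keywords:* constraint propagation, bounds consistency, idempotence, NP-hardness.

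## 1 Introduction

### 1.1 Motivation

A constraint propagation algorithm transforms a constraint satisfaction problem (CSP) into an equivalent one that is locally consistent. Apt [1] explained many such algorithms as chaotic iterations of monotonic reduction functions. On finite domains every such iteration has the same limit, the greatest common fixpoint of the functions. So these algorithms perform two tasks at once:

- they *enforce local consistency*, that is, they find a locally consistent reduction that loses no solution;
- they *compute the limit*, that is, they find the greatest such reduction.

We show that the two tasks differ in complexity, unless P = NP, for one of the examples of [1]: linear constraints over integer intervals. Throughout, numbers are written in binary.

The reduction function $f$ of a linear equality is not idempotent. Apt discusses replacing it by its closure $f^*$, obtained by iterating $f$, and points out that the other functions then have to wait [1, Subsections 3.2 and 4.2]. The wait can be exponentially long. This raises the question whether one can jump directly to the limit for one constraint, or for a small group of them.

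Bordeaux, Katsirelos, Narodytska and Vardi [4] proved that computing the limit is NP-hard when the number of linear constraints is unbounded. In their instances the limit is nonempty exactly when there is a solution, so both tasks are hard. For a bounded number of constraints we obtain a different picture.

| Constraints | Computing the limit | Enforcing bounds consistency |
|---|---|---|
| one equality | polynomial (Theorem 2) | polynomial |
| $m$ inequalities, $m\ge2$ fixed | NP-hard (Theorem 3) | polynomial (Theorem 4) |
| $m$ inequalities, $m$ unbounded | NP-hard [4] | NP-hard [4] |

The hard instances of Theorem 3 merely ask to buy $k$ items within a given budget. Their solutions can be read off at sight, so the difficulty lies entirely in the propagation.

Theorem 4 needs no bound on the number of variables. For two inequalities it is NP-hard to compute either the least or the greatest bounds consistent box containing all solutions, and yet one such box can be found in polynomial time.

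The limit is studied in Section 2. In Section 3 we give the enforcement algorithm and a conditional lower bound that nearly matches its dependence on $m$. We also construct, for fixed $m$, a monotonic polynomial-time reduction function that prunes at least as much as the limit. Earlier work is discussed in Section 4.

### 1.2 Preliminaries

We consider $m\ge1$ inequalities with integer coefficients,
$$\sum_{j=1}^n a_{ij}x_j\le b_i,\qquad i\in[1..m].$$
An equality counts as two inequalities.

A *box* is a product $B=I_1\times\dots\times I_n$ of integer intervals $I_j=[l_j..h_j]$. The *hull* of a finite set of integer points is the least box containing it. We write $Sol(B)$ for the set of points of $B$ that satisfy all the inequalities, and $L$ for the length of the input, which consists of the inequalities and a box.

**Definition 1.** Let $B$ be a nonempty box.

- The *width* of $x_j$ is $w_j:=h_j-l_j$, and its *span* in inequality $i$ is $|a_{ij}|w_j$.
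- The *slack* of inequality $i$ is $S_i:=b_i-\sum_j\min_{x_j\in I_j}a_{ij}x_j$.
- $B$ is *bounds consistent* if for all $i$ and $j$
$$|a_{ij}|w_j\le S_i. \tag{1}$$

We also regard the empty box as bounds consistent. □

This notion is called bounds($\mathbb R$) consistency in [6].

The reduction function $f_i$ of inequality $i$ maps $B$ to the hull of the points of $B$ that satisfy this inequality. So $f_i$ is monotonic and idempotent. If $S_i<0$, then $f_i(B)=\emptyset$. Otherwise, for each $j$ with $a_{ij}\ne0$, it keeps the bound at which $a_{ij}x_j$ is least and lowers the width to $\min(w_j,\lfloor S_i/|a_{ij}|\rfloor)$. This does not change $S_i$.

The function that [1] associates with an equality is $f(B)=f_1(B)\cap f_2(B)$, where $f_1$ and $f_2$ belong to its two inequalities.

The common fixpoints of $f_1,\dots,f_m$ are exactly the bounds consistent boxes. By the Stabilization Corollary of [1], every iteration that starts at $B$ and applies each $f_i$ infinitely often stabilizes at the greatest bounds consistent box contained in $B$. We denote this box by $lim(B)$. It contains $Sol(B)$, and for one equality it equals $f^*(B)$.

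**Definition 2.** To *enforce bounds consistency* on $B$ is to find a bounds consistent box $B'$ with $Sol(B)\subseteq B'\subseteq B$. □

Every such $B'$ is contained in $lim(B)$. The following observation will be used several times.

**Note 1.** Fix $i$ and $j$.

(i) Condition (1) is preserved when intervals other than $I_j$ are enlarged.

(ii) If finitely many nonempty boxes satisfy (1), then so does the hull of their union.

**Proof.** Condition (1) can be rewritten as
$$\max_{x_j\in I_j}a_{ij}x_j+\sum_{r\ne j}\ \min_{x_r\in I_r}a_{ir}x_r\le b_i. \tag{2}$$
Enlarging intervals can only lower the minima. In the hull, the maximum is attained in one of the given boxes. □

In particular, the hull of $Sol(B)$ is the least box allowed by Definition 2. Computing it is NP-hard for one equality, since this includes the subset sum problem.

Our algorithms rely on the following result.

**Theorem 1 (Lenstra [14], Kannan [12]).** Given an integer linear program of length $L$ with $p$ bounded variables, one can find an optimal solution, or establish that there is no solution, in time $p^{O(p)}L^{O(1)}$. □

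## 2 Computing the Limit

### 2.1 One Equality

**Example 1.** Take $2x-2y=1$ with $x,y\in[0..K]$. Two applications of $f$ turn $[t..K-t]^2$ into $[t+1..K-t-1]^2$. So the limit is empty, and it is reached only after about $K$ applications. □

We show that it suffices to accelerate the propagation on two variables at a time.

**Theorem 2 (Closure).** For one equality $\sum_j a_jx_j=b$, the box $f^*(B)=lim(B)$ can be computed in polynomial time. More precisely, for nonempty $B$ let $C(B):=\sum_j|a_j|w_j$. Then $O(\log(2+C(B)))$ rounds suffice, each consisting of $O(n)$ arithmetic operations and one integer program with at most four variables.

**Proof.** In every nonempty box $B$ the two slacks of the equality add up to $C(B)$. A round consists of the following steps.

1. Let $G$ consist of two variables of largest span (of the only variable, if $n=1$).
2. Consider the nonempty subboxes of $B$ that agree with $B$ outside $G$ and satisfy (1) for both inequalities and all variables in $G$. If there is none, return $\emptyset$. Otherwise let $B'$ be the greatest one. If $B'$ is bounds consistent, return it.
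3. Apply to $B'$ the function of an inequality whose slack in $B'$ is the smaller of the two, obtaining $B''$. If $B''$ is bounds consistent, return it. Otherwise start a new round with $B''$.

The greatest box in step 2 exists by Note 1(ii). Condition (2) is linear in the unknown bounds of the variables in $G$. So $B'$ is found by an integer program that maximizes the sum of their widths.

Suppose that $lim(B)$ is nonempty. By Note 1(i), the box that agrees with $lim(B)$ on $G$ and with $B$ elsewhere is among those considered in step 2. Hence $lim(B)\subseteq B'$, and by monotonicity $lim(B)\subseteq B''$. So no step changes the limit, and the returned box, being bounds consistent, equals it.

Now consider a round that does not return, and let $S$ be the smaller slack of $B'$. We have $S\ge0$, since (1) holds for $G$. As $B'$ is not bounds consistent, some variable outside $G$ has span greater than $S$. It has the same span in $B$, where the two variables in $G$ have spans at least as large. Thus $C(B)>3S$.

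In $B''$ one slack is still $S$, and all spans are at most $S$. As $B''$ is not bounds consistent, the other slack is less than $S$. Therefore
$$C(B'')<2S<\tfrac23\,C(B).$$
Since $C$ takes nonnegative integer values, the bound on the number of rounds follows. □

### 2.2 Two Inequalities

**Definition 3.** A *budget CSP* is given by positive integers $k,a_0,\dots,a_n$, with $a_0<a_j$ for $j\ge1$, and an integer $b$. It has variables $x_0,\dots,x_n\in[0..k]$ and two constraints, the *count* and the *budget*:
$$x_0+\dots+x_n\ge k,\qquad a_0x_0+\dots+a_nx_n\le b. \qquad\Box$$

If $b=a_0k-1$, there is no solution, not even a real one. If $b=a_0k$, the only solution is $(k,0,\dots,0)$.

**Theorem 3 (Hardness).**

(i) For budget CSPs with $b=a_0k-1$, it is NP-complete to decide whether the limit is nonempty.

(ii) For budget CSPs with $b=a_0k$, it is NP-hard to distinguish the case that the limit is $\{(k,0,\dots,0)\}$ from the case that its interval for $x_0$ contains $[\lfloor k/2\rfloor..k]$.

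We reduce from *weak partition*: given positive integers $u_1,\dots,u_r$, is there a nonzero $z\in\{-1,0,1\}^r$ with $\sum_iu_iz_i=0$? This problem is NP-complete [8, 18]. The arithmetic is contained in the following lemma, whose first claim follows the method of Lagarias [13].

**Lemma 1.** From an instance of weak partition one can compute in polynomial time a positive integer $k$ and rationals $\alpha_1,\dots,\alpha_n\in(0,1)$ such that $\varphi(t):=\sum_j\lfloor\alpha_jt\rfloor$ has these properties.

(i) For a yes-instance there is an integer $t$ with $k/2<t\le k$ such that $\varphi(t)=t$ and no $\alpha_jt$ is an integer.

(ii) For a no-instance, $\varphi(t)<t$ for all $t\in[1..k]$.

**Proof.** Put
$$M:=r+2,\quad U:=\sum_iu_i,\quad W:=4M^2U,\quad p_i:=1+i\cdot r!\cdot W,\quad P:=p_1\cdots p_r.$$
The numbers $p_1,\dots,p_r$ are odd. They are also pairwise coprime. Indeed, a common prime divisor of two of them divides their difference, hence divides $r!\,W$, hence divides $1$.

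Define
$$\beta_0:=\sum_{i=1}^r\frac{u_i(p_i-1)}{Wp_i},\qquad \eta_0:=\frac1{4W},\qquad \beta_i:=\eta_i:=\frac1{p_i}\quad(i\in[1..r]).$$
All $\beta_i$ lie in $(0,1)$. Write $\|y\|$ for the distance from $y$ to the nearest integer.

**Claim 1.** For a yes-instance some integer $\tau$ with $P/2<\tau<P$ satisfies $\|\beta_i\tau\|\le\eta_i$ for all $i\in[0..r]$. For a no-instance each $\tau\in[1..P-1]$ satisfies $\|\beta_i\tau\|\ge2\eta_i$ for some $i\in[0..r]$.

*Proof.* Suppose that $\tau\equiv z_i\pmod{p_i}$ with $z_i\in\{-1,0,1\}$ for all $i\ge1$. Then $\|\beta_i\tau\|\le\eta_i$ for $i\ge1$. Since $(p_i-1)/W$ is an integer,
$$\beta_0\tau\equiv\frac1W\Big(\sum_iu_iz_i-\sum_i\frac{u_iz_i}{p_i}\Big)\pmod 1.$$
Both the second sum and the whole right-hand side have absolute value at most $U/W\le1/4$. So $\|\beta_0\tau\|\le\eta_0$ if $\sum_iu_iz_i=0$, and $\|\beta_0\tau\|\ge3\eta_0$ otherwise.

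For a yes-instance with witness $z$, the Chinese Remainder Theorem gives such a $\tau\in[1..P-1]$. Replacing $z$ by $-z$ replaces $\tau$ by $P-\tau$. As $P$ is odd, we can achieve $\tau>P/2$.

For a no-instance take any $\tau\in[1..P-1]$. If its residue modulo some $p_i$ is not $-1$, $0$ or $1$, then $\|\beta_i\tau\|\ge2\eta_i$. Otherwise the residues form a nonzero vector $z$, and $\|\beta_0\tau\|\ge3\eta_0$. □

Let $k:=M(P-1)$ and $n:=2r+3$. The numbers $\alpha_1,\dots,\alpha_{n-1}$ form the $r+1$ pairs
$$\frac1M\Big(\beta_i+\frac{2\eta_i}P\Big),\qquad \frac1M\Big(1-\beta_i+\frac{2\eta_i}P\Big)\qquad(i\in[0..r]),$$
and the last number is
$$\alpha_n:=\frac1M\Big(1+\frac1{WP}\Big).$$
They all lie in $(0,1)$ and have polynomial length. Their sum is $1+\kappa/(MP)$, where
$$\kappa:=4\sum_{i=0}^r\eta_i+\frac1W\le\frac{4r+2}W<\frac1M.$$

Let $t\in[1..k]$, and suppose first that $M$ does not divide $t$. Then $\alpha_nt$ exceeds $t/M$ by less than $1/W<1/M$, so its fractional part is at least $1/M$. Hence $\varphi(t)\le t+\kappa-1/M<t$.

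Suppose now that $t=M\tau$ with $\tau\in[1..P-1]$. Then $\alpha_nt$ lies strictly between $\tau$ and $\tau+1$. Put $s_i:=2\eta_i\tau/P$, so that $s_i<2\eta_i<1/4$. The $i$-th pair contributes to $\varphi(t)$ the amount
$$\lfloor\beta_i\tau+s_i\rfloor+\lfloor\tau-\beta_i\tau+s_i\rfloor
=\tau+\lfloor\beta_i\tau+s_i\rfloor-\lceil\beta_i\tau-s_i\rceil .$$
This is $\tau$ if $\|\beta_i\tau\|\le s_i$, and $\tau-1$ otherwise. Consequently
$$\varphi(t)=t-\#\{i\in[0..r] : \|\beta_i\tau\|>s_i\}.$$

For a no-instance, Claim 1 now gives (ii). For a yes-instance take $\tau$ from Claim 1. Then $t>k/2$, and $\|\beta_i\tau\|\le\eta_i<s_i<1/4$ for all $i$. So $\varphi(t)=t$, and none of the numbers $\beta_i\tau\pm s_i$ is an integer. This gives (i). □

**Proof of Theorem 3.** The problem in (i) is in NP, because any nonempty bounds consistent subbox is a certificate.

Take $k$ and $\alpha_1,\dots,\alpha_n$ from Lemma 1. Let $a_0$ be the product of the numerators of the $\alpha_j$, and let $a_j:=a_0/\alpha_j$. Each $a_j$ is an integer greater than $a_0$. Let $b:=a_0k-\Delta$, where $\Delta=1$ for (i) and $\Delta=0$ for (ii).

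*No-instances.* Consider a nonempty bounds consistent subbox, and put $t:=k-l_0\in[0..k]$. Condition (2) for the budget and $x_j$, where $j\ge1$, gives
$$a_jh_j\le a_0t-\Delta.$$
Condition (2) for the count and $x_0$ gives $t\le h_1+\dots+h_n$. Together they yield $t\le\varphi(t)$, so $t=0$ by Lemma 1(ii). The displayed inequality then forces $\Delta=0$ and $h_1=\dots=h_n=0$. So the limit is empty if $\Delta=1$, and consists of the unique solution if $\Delta=0$.

*Yes-instances.* Take $t$ from Lemma 1(i), put $h_j:=\lfloor\alpha_jt\rfloor$ for $j\ge1$, and consider the nonempty box
$$[k-t..k-\Delta]\times[0..h_1]\times\dots\times[0..h_n]. \tag{3}$$
Here $h_j\le t-1$ and $h_1+\dots+h_n=t$.

The count has slack $t-\Delta$, and its spans are $t-\Delta$ and the $h_j$. The budget has slack $a_0t-\Delta$, and its spans are $a_0(t-\Delta)$ and the $a_jh_j$. Since $\alpha_jt$ is not an integer, $a_jh_j\le a_0t-1$.

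So the box (3) is bounds consistent and lies in the limit. As $t>k/2$, both parts follow. □

The same instances can be written with equalities, as in [1].

**Note 2.** Part (i) remains true for the two equalities $\sum_jx_j=k$ and $\sum_ja_jx_j+y=b$, with a new variable $y\in[0..b]$.

**Proof.** Since $y\ge0$, dropping $y$ from a bounds consistent box leaves a bounds consistent box of the budget CSP. This settles the no-instances.

For a yes-instance extend (3) by $y\in[0..S]$, where $S:=a_0t-1$. The first equality has slacks $t-1$ and $t$, and its spans are at most $t-1$. The second has spans at most $S$, and its slacks are $S$ and $a_0(t-1)+\sum_{j\ge1}a_jh_j\ge a_0t$. So this box is bounds consistent. □

## 3 Enforcing Bounds Consistency

The preceding reduction accumulates rounding errors from many variables, each of which can use up nearly the whole slack of the budget. In a solution at most one of them does so. We now exploit this fact, which the functions $f_i$ ignore.

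### 3.1 Cutting or Finishing

Put $\varepsilon:=1/(20n)$, and let $B$ be a nonempty box.

A variable $x_j$ of positive width has two *ends*, one at $l_j$ and one at $h_j$. We write $\bar e$ for the end opposite to $e$. The *depth* $d_e(x)$ of a point $x$ is the distance of $x_j$ from $e$, divided by $w_j$. So $d_e(x)+d_{\bar e}(x)=1$.

For a set $G$ of variables, let $Sol_G(B)$ be the set of $x\in\prod_{j\in G}I_j$ such that for all $i$
$$\sum_{j\in G}a_{ij}x_j+\sum_{j\notin G}\ \min_{y\in I_j}a_{ij}y\le b_i.$$
The restriction to $G$ of every element of $Sol(B)$ belongs to $Sol_G(B)$.

**Lemma 2 (Cut or Finish).** Given a nonempty box $B$, one can compute in time $m^{O(m)}L^{O(1)}$ a set $G$ of at most $m(m+3)$ variables, together with one of the following:

(a) a nonempty bounds consistent box contained in $B$;

(b) the correct verdict that $Sol_G(B)=\emptyset$;

(c) an end $e$ of a variable in $G$ such that $d_e(x)>\varepsilon$ for all $x\in Sol_G(B)$.

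**Proof.** If some slack is negative, then (b) holds with $G=\emptyset$. If $S_i=0$ and $x_j$ has positive span in inequality $i$, then (c) holds with $G=\{j\}$ and the end at which $a_{ij}x_j$ is greatest.

An inequality with nonnegative slack and no positive span satisfies (1) in every nonempty subbox, and we discard it. So assume that each inequality has positive slack and some positive span.

Define the *weight* $c_i(e)$ of an end $e$ of $x_j$ to be $|a_{ij}|w_j/S_i$ if $a_{ij}x_j$ is least at $e$, and $0$ otherwise. For each $i$, at most one end of a variable has positive weight. On $B$, inequality $i$ reads
$$\sum_ec_i(e)\,d_e(x)\le1.$$
The set $Sol_G(B)$ is defined by the same inequalities, with the sums restricted to the ends of variables in $G$.

Call an end $e$ *critical* if $c_i(\bar e)>2/3$ for some $i$. Call a variable of positive width *wide* if $w_j\ge1/\varepsilon$, and *narrow* otherwise.

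*The set $G$.* For each inequality $i$ put the following variables into $G$, breaking ties arbitrarily:

- (G1) the variables of the $m+1$ critical ends with the largest weights $c_i(e)$, or of all critical ends if there are fewer;
- (G2) among the wide variables one of largest span in inequality $i$, and likewise among the narrow variables, whenever the class is nonempty.

So $|G|\le m(m+3)$. Call the critical ends of variables in $G$ *principal*, and the critical ends of wide variables outside $G$ *minor*.

*Patterns.* Take a set $N\subseteq G$ with $|N|\le m$ and a point $y\in\prod_{j\in N}I_j$. They determine a function $d$ on the ends:
$$d(e):=\begin{cases}d_e(y)&\text{if the variable of $e$ is in $N$,}\\ 1/4&\text{if $e$ is principal and its variable is not in $N$,}\\ 0&\text{otherwise.}\end{cases}$$
We call $d$ a *pattern* if $\sum_ec_i(e)d(e)\le1$ for all $i$.

**Claim 2.** For each $x\in Sol_G(B)$ there is a pattern $d$ with $d(e)\le d_e(x)$ for all principal ends $e$.

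*Proof.* Suppose that $x$ has depth less than $1/4$ at two principal ends that are critical because of the same inequality. The two opposite ends then contribute more than $2\cdot\frac23\cdot\frac34=1$ to this inequality, which is impossible.

So at most $m$ principal ends have depth less than $1/4$. Let $N$ be the set of their variables, and let $y$ be the restriction of $x$ to $N$. Then $d(e)\le d_e(x)$ for all ends of variables in $G$, and $d$ vanishes at the other ends. Hence $d$ is a pattern. □

For fixed $N$, the patterns are described by an integer program with at most $m$ variables. There are at most $(|G|+1)^m=m^{O(m)}$ sets $N$. So by Theorem 1 we can, within the stated time, decide whether a pattern exists and compute for each principal end $e$
$$\delta_e:=\min\{d(e) : d\text{ is a pattern}\}.$$
By Claim 2, if there is no pattern we have (b), and if some $\delta_e>\varepsilon$ we have (c). Assume from now on that neither happens. We construct a box for (a).

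*The box.* Let $e$ be a principal end of $x_j$. Since $\delta_e\le\varepsilon<1/4$, a pattern attaining $\delta_e$ has $x_j$ in its set $N$. So $\delta_ew_j$ is an integer. In particular, $\delta_e=0$ if $x_j$ is narrow.

For a minor end $e$ of $x_j$ put $\delta_e:=\lceil2\varepsilon w_j\rceil/w_j$, which lies in $[2\varepsilon,3\varepsilon]$. For all remaining ends put $\delta_e:=0$.

Let $B'$ result from $B$ by moving each end $e$ of each $x_j$ inward by the integer $\delta_ew_j$. This box is nonempty, since $6\varepsilon<1$. Its $i$-th slack, divided by $S_i$, is
$$\sigma_i:=1-\sum_ec_i(e)\delta_e.$$
It remains to show that for every $i$ and every end $e$ with $c_i(e)>0$
$$c_i(e)(1-\delta_e-\delta_{\bar e})\le\sigma_i. \tag{4}$$
Indeed, this is (1) for the variable of $e$. It also gives $\sigma_i\ge0$, which is (1) for the variables of span zero.

*Case 1: $\bar e$ is principal.* Take a pattern $d$ with $d(\bar e)=\delta_{\bar e}$, and let $N$ be its set of variables. The variable of $e$ is in $N$, so $d(e)=1-\delta_{\bar e}$. We show that
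$$\sum_{e'\ne e}c_i(e')\big(d(e')-\delta_{e'}\big)\ge0. \tag{5}$$

A term can be negative only if $e'$ is a minor end of positive weight. If there is no such end, (5) holds. Otherwise let $c>0$ be the largest weight $c_i(e')$ of a minor end. The negative terms add up to at least $-3n\varepsilon c$.

Minor ends are critical and were not selected in (G1). So (G1) selected $m+1$ ends for inequality $i$, each of weight at least $c$. These ends are principal and, having positive weights, belong to different variables. Hence one of them, say $e^*$, belongs to a variable outside $N$.

Then $e^*\ne e$ and $d(e^*)=1/4$. So the term of $e^*$ is at least $(1/4-\varepsilon)c\ge3n\varepsilon c$, which proves (5). Consequently
$$1\ \ge\ \sum_{e'}c_i(e')d(e')\ \ge\ c_i(e)(1-\delta_{\bar e})+\sum_{e'\ne e}c_i(e')\delta_{e'},$$
and this rearranges to (4).

*Case 2: $\bar e$ is not principal and $c_i(e)>2/3$.* Then $\bar e$ is critical, so its variable is outside $G$. Take the variable of the same class, wide or narrow, that (G2) selected for inequality $i$. Let $e^\circ$ be its end of positive weight.

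We have $c_i(e^\circ)\ge c_i(e)>2/3$, so the end opposite to $e^\circ$ is principal. By Case 1,
$$\sigma_i\ge c_i(e)\big(1-\delta_{e^\circ}-\delta_{\overline{e^\circ}}\big).$$
If the two variables are narrow, then $\delta_{e^\circ}=\delta_{\overline{e^\circ}}=0$. If they are wide, then $\bar e$ is minor, so $\delta_{e^\circ}+\delta_{\overline{e^\circ}}\le2\varepsilon\le\delta_{\bar e}$. Either way (4) follows.

*Case 3: $c_i(e)\le2/3$.* By Cases 1 and 2, every weight $c>2/3$ in inequality $i$ satisfies $c(1-6\varepsilon)\le\sigma_i\le1$. So all its weights are at most $2$, and
$$\sigma_i\ge1-n\cdot2\cdot3\varepsilon=0.7>c_i(e).\qquad\Box$$

### 3.2 The Algorithm

The box in outcome (a) may omit solutions. We recover them by taking the hull of several such boxes.

**Theorem 4 (Enforcement).** For $m$ linear inequalities over integer intervals, bounds consistency can be enforced in time $m^{O(m)}L^{O(1)}$.

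**Proof.** We first define a procedure `TEST` on nonempty boxes. It applies Lemma 2 and proceeds as follows.

- In case (a) it returns the box found.
- In case (b) it returns "no solution".
- In case (c), where $e$ is an end of $x_j$, it moves $e$ inward by $\lfloor\varepsilon w_j\rfloor+1$ and starts again.

A move in case (c) loses no solution and leaves the box nonempty. It lowers a positive width $w$ to less than $(1-\varepsilon)w$, so there are $O(n^2L)$ moves in all. Thus, in time $m^{O(m)}L^{O(1)}$, `TEST` either finds a nonempty bounds consistent subbox of its argument, or correctly reports that its argument contains no solution.

Now run `TEST` on the given box $B$, which we may assume nonempty. If it reports no solution, output $\emptyset$. Otherwise, for each $j$, maintain integers $\theta<\theta'$ such that

- we hold a nonempty bounds consistent box contained in $B\cap\{x_j\ge\theta\}$;
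- no element of $Sol(B)$ has $x_j\ge\theta'$.

Initially $\theta=l_j$ and $\theta'=h_j+1$. While $\theta'>\theta+1$, let $\mu:=\lfloor(\theta+\theta')/2\rfloor$ and run `TEST` on $B\cap\{x_j\ge\mu\}$. If it returns a box, set $\theta:=\mu$. Otherwise set $\theta':=\mu$. Both properties are preserved.

After $O(L)$ calls we hold a nonempty bounds consistent box $B_j^+\subseteq B$ whose upper bound for $x_j$ is at least the value of $x_j$ in every solution. Symmetrically we obtain a box $B_j^-$ for the lower bound.

Output the hull of the union of these $2n$ boxes. It contains $Sol(B)$, lies in $B$, and is bounds consistent by Note 1(ii). □

### 3.3 A Lower Bound

The Exponential Time Hypothesis implies that satisfiability of 3-CNF formulas with $v$ variables and $c$ clauses cannot be decided in time $2^{o(v+c)}$ [11]. To apply it we combine the argument of [4] with the encoding of clauses by residues from [17], and count the constraints.

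**Theorem 5 (Lower Bound).** Under the Exponential Time Hypothesis, bounds consistency for $m$ linear inequalities over integer intervals cannot be enforced in time $2^{o(m)}L^{O(1)}$.

**Proof.** Take a 3-CNF formula, without loss of generality one in which no clause mentions a variable twice. Let $p_1,\dots,p_v$ be the first $v$ primes and $P$ their product. An integer $t\in[0..P-1]$ encodes an assignment if each residue $t\bmod p_i$ is $0$ or $1$.

For a clause, let $D$ be the product of the primes of its variables. The clause is falsified exactly when $t$ has one particular residue $\rho\in[0..D-1]$ modulo $D$. So it is satisfied exactly when $t$ is congruent modulo $D$ to an element of $[\rho+1..\rho+D-1]$.

Thus satisfiability amounts to $v+c$ conditions, each saying that $t$ is congruent modulo some $D$ to an element of some interval $[s..s']$. Express each of them, with a new variable $y\in[-1..P]$, by
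$$s\le t-Dy\le s'.$$
This gives $m=2(v+c)$ inequalities of polynomial length.

In a nonempty bounds consistent box, condition (2) for $t$ in the left inequality and for $y$ in the right one gives $s\le l_t-Dl_y\le s'$. So the lower bounds form a solution. Hence enforcement yields a nonempty box if and only if the formula is satisfiable. □

### 3.4 A Monotonic Reduction Function

We do not claim that the output of Theorem 4 depends monotonically on $B$. Monotonicity matters if the $m$ inequalities are part of a larger CSP and the results of [1] are to apply. For fixed $m$ it can be combined with pruning at least as strong as the limit.

**Theorem 6 (Monotonic Reduction).** Fix $m$. With every system of $m$ inequalities one can associate a monotonic function $g$ on boxes such that
$$Sol(B)\subseteq g(B)\subseteq lim(B),$$
and $g(B)$ is computable from the system and $B$ in polynomial time.

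**Proof.** We use a chaotic iteration on a family of intervals that has only short chains.

Let $\gamma(w)$ be the largest power of two not exceeding $\max(1,\varepsilon w/2)$. Call an interval *round* if it is empty, or if it has width $w$ and both its bounds are multiples of $\gamma(w)$.

For $w'\le w$ the number $\gamma(w')$ divides $\gamma(w)$, so round intervals are closed under intersection. All intervals $[-2^s..2^s]$ are round. So every finite set $X$ of integers lies in a least round interval $r(X)$.

If a round interval of width $w'$ is properly contained in one of width $w$, then
$$w-w'\ge\gamma(w')\ge\max(1,\varepsilon w'/4).$$
Hence a strictly decreasing chain of round intervals that starts at width $w$ has length $O(n\log(w+2))$.

Fix a nonempty box $B$. For each set $G$ of at most $m(m+3)$ variables define a function $F_G$ on products $R$ of round intervals. If $R\cap B$ or $Sol_G(R\cap B)$ is empty, it returns $\emptyset$. Otherwise, for each $j\in G$, it replaces the $j$-th interval by $r(X_j)$, where $X_j$ is the projection of $Sol_G(R\cap B)$ on $x_j$.

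These functions satisfy $F_G(R)\subseteq R$, are monotonic in both $R$ and $B$, and remove no element of $Sol(B)$. Apply them cyclically, starting at $r(I_1)\times\dots\times r(I_n)$, until a common fixpoint $R^*$ is reached. For fixed $m$ this takes polynomial time, by the bound on chains and Theorem 1.

Say that $B$ *passes* if $R^*\ne\emptyset$. A box containing a solution passes, and so does every box containing a box that passes.

**Claim 3.** If $B$ passes, then $lim(B)\ne\emptyset$.

*Proof.* Let $B^*:=R^*\cap B$. Since $R^*$ is a nonempty fixpoint, $B^*$ is nonempty, and so is $Sol_G(B^*)$ for each of our sets $G$.

Let $j\in G$, and let $[l..h]$, of width $w$, be the $j$-th interval of $R^*$. It equals $r(X_j)$. The interval $[l..h-\gamma(w)]$ is round and smaller, so it does not contain $X_j$. Therefore
$$h-\max X_j\le\gamma(w)-1\le\varepsilon w/2,$$
and symmetrically $\min X_j-l\le\varepsilon w/2$.

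The $j$-th interval of $B^*$ contains $X_j$ and lies in $[l..h]$, so its width is at least $w/2$. Thus each of its ends has depth at most $\varepsilon$ in some element of $Sol_G(B^*)$. Outcomes (b) and (c) of Lemma 2 are therefore impossible for $B^*$, and outcome (a) proves the claim. □

If $B$ is empty or does not pass, put $g(B):=\emptyset$. Otherwise put $g(B):=\prod_j[l'_j..h'_j]$, where
$$l'_j:=\min\{\theta\in I_j : B\cap\{x_j\le\theta\}\text{ passes}\},\qquad
h'_j:=\max\{\theta\in I_j : B\cap\{x_j\ge\theta\}\text{ passes}\}.$$
Since passing is preserved by enlarging the box, these numbers can be found by bisection, and $g$ is monotonic. Since boxes containing a solution pass, $Sol(B)\subseteq g(B)$.

By Claim 3, for each $j$ the box $lim(B)$ contains a point with $x_j\le l'_j$ and a point with $x_j\ge h'_j$. Hence $g(B)\subseteq lim(B)$. □

By the Comparison Corollary of [1], using $g$ in place of $f_1,\dots,f_m$ in a chaotic iteration with other monotonic reduction functions can only shrink the limit.

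## 4 Concluding Remarks

### 4.1 Related Work

The closest work is that of Bordeaux, Katsirelos, Narodytska and Vardi [4], which continues Bordeaux, Hamadi and Vardi [3]. Their NP-completeness result for linear constraints uses an unbounded number of two-variable inequalities and rests on the hardness of solving such systems [13]. They obtain hardness with a fixed number of variables by admitting a squaring constraint. They also show that linear programming finds the limit when all coefficients are $0$ or $\pm1$. By Theorem 3, one such constraint together with one general inequality is already hard. For continuous variables the limit is likewise given by a linear program [2, 4].

Lemma 1 adapts the reduction of Lagarias [13] from weak partition to simultaneous Diophantine approximation. Eisenbrand and Rothvoß [7] used Diophantine approximation to prove that response times in real-time scheduling are NP-hard to compute. A response time is a fixpoint of a sum of rounded linear functions, and the idea of locating the hardness in a function such as $\varphi$ comes from their work. Theorem 3 shows that an unweighted sum of this kind suffices, and that it arises from propagating two trivially solvable constraints.

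Harvey and Stuckey [10] study how rewriting linear constraints, two-variable equalities in particular, affects propagation. Schulte and Stuckey [16] study how a solver can exploit idempotence. We know of no earlier polynomial algorithm for $f^*$ with arbitrarily many variables and arbitrary coefficients, and of none for the task of Theorem 4.

Three ideas in Section 3 have precedents. Treating a few heavy variables exactly and relaxing the others is familiar from knapsack approximation schemes [9]. Tightening a bound by testing a slice of the box goes back to Lhomme [15]. A tractable problem lying between two NP-hard ones is a known phenomenon in promise constraint satisfaction [5].

### 4.2 Idempotence

The delay caused by passing from $f$ to $f^*$ can be made polynomial for a linear equality, by Theorem 2. So its reduction function can be replaced by an idempotent, monotonic, polynomial-time function without changing the limit of any chaotic iteration.

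Unless P = NP, this cannot be done for pairs of constraints. Theorem 3 and Note 2 each exhibit two idempotent, monotonic, polynomial-time functions whose greatest common fixpoint is NP-hard to compute. The obstacle is therefore independent of scheduling and of the method of acceleration, as long as the outcome has to stay the same.

### 4.3 Assessment and Future Work

For a fixed number of linear constraints, slow convergence can be removed completely, provided the algorithm is allowed to prune more than chaotic iteration does. The hardness results need large numbers, since on domains of polynomial size ordinary iteration takes polynomial time. Our bounds concern the worst case, and we have not evaluated the algorithms in practice.

Two questions remain open. The first is the gap between the upper bound $2^{O(m\log m)}$ of Theorem 4 and the conditional lower bound of Theorem 5. The second is whether Theorems 4 and 6 can be merged: for fixed $m$, is there a polynomial-time reduction function that is monotonic and always returns a bounds consistent box?
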